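# A Short Analysis of Model Learning From Abstracted Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that sees a Markov decision process (MDP) through a state abstraction collects samples that can be dependent and can have different distributions. Starre, Loog, Congeduti and Oliehoek proved that its empirical model is nevertheless accurate with high probability. Their proof constructs martingale difference sequences at the random sampling times and applies the Azuma–Hoeffding inequality. We give a proof that needs neither step. Every history on which the model is inaccurate is exponentially more probable in one of a fixed family of reweighted MDPs, and adding up these histories gives the theorem with its original constants. The only analytic input is $x-x^2/2\le\ln(1+x)\le x$ for $x\ge0$. The same argument removes the restriction to a fixed number of samples.

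## 1 Introduction

Guarantees in model-based reinforcement learning (MBRL) usually start from a bound on the $L_1$ error of the estimated transition probabilities. For independent and identically distributed (i.i.d.) samples, the standard bound is that of Weissman et al. (2003). State abstraction takes us outside its scope. Transitions from several states are pooled, and the outcome of one sample can influence which state produces the next.

Starre et al. (2023) call this setting *RL from Abstracted Observations* (RLAO). Their main result is the abstract $L_1$ inequality (their Theorem 2): with $n$ samples and abstract state space $\bar S$, the error exceeds $\epsilon$ with probability at most $2^{|\bar S|}e^{-n\epsilon^2/8}$. It supports their analysis of R-MAX and has since been used in offline RL (Engelen et al., 2026).

We prove this inequality without studying the distribution of the samples. That distribution is complicated, but the probability of a whole history is just a product. If we reweight some transitions and keep the policy, only the factors at the sampled steps change. Estimating these factors takes one line and replaces both the martingale construction and the concentration inequality. Comparing likelihoods is a classical technique, whose sources we give in Section 5. Our contribution is to apply it to the underlying MDP, where the dependence between samples needs no separate treatment.

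## 2 Background

### 2.1 MDPs and Histories

Let $M$ be an MDP with finite state set $S$, finite action set $A$, transition function $T$ and initial distribution $\nu$. Rewards are functions of the state and action and play no role here.

A *history* is a finite sequence $h=(s_1,a_1,\dots,a_{t-1},s_t)$. A *policy* $\pi$ assigns a distribution over actions to each history. This includes policies that see only abstract states, as well as algorithms that change their behavior as they learn. The probability that a run begins with $h$ is

$$
P(h)=\nu(s_1)\prod_{u=1}^{t-1}\pi(a_u\mid s_1,a_1,\dots,s_u)\,T(s_{u+1}\mid s_u,a_u). \tag{1}
$$

### 2.2 State Abstraction

An abstraction is a surjection $\phi:S\to\bar S$. For a set $B\subseteq\bar S$ of abstract states, we write

$$
T(B\mid s,a)=\sum_{s':\,\phi(s')\in B}T(s'\mid s,a).
$$

Until Section 4, we do not require the states grouped by $\phi$ to be similar.

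## 3 Model Learning From Abstracted Observations

### 3.1 The Empirical Model and Its Target

Fix an abstract state-action pair $(\bar s,a)$. A *sample* is a transition in which action $a$ is taken from a state $s$ with $\phi(s)=\bar s$. Suppose a history contains $N\ge1$ samples, the $i$-th of which starts in state $X_i$ and ends in abstract state $Y_i$. Dropping $(\bar s,a)$ from the notation, define two distributions on $\bar S$ by

$$
\bar T_Y(B)=\frac1N\sum_{i=1}^N\mathbf 1\{Y_i\in B\},
\qquad
\bar T_{\omega_X}(B)=\frac1N\sum_{i=1}^N T(B\mid X_i,a).
$$

The first is the learned model. The second is the target used by Starre et al., in which each state is weighted by its frequency $\omega_X$ among $X_1,\dots,X_N$. The error is

$$
\Delta=\|\bar T_Y-\bar T_{\omega_X}\|_1 .
$$

Both $N$ and $\Delta$ are functions of the history. We always compute $\Delta$ with the true transition function $T$.

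### 3.2 What a Fixed Number of Samples Means

Starre et al. state their inequality for a fixed value $n$ of $N$. The failure event is that an $n$-th sample is collected and the first $n$ samples give $\Delta>\epsilon$. If the pair might be visited fewer than $n$ times, one cannot instead condition on reaching $n$ samples.

**Counterexample.** Take two states, one action and the identity abstraction. The run starts in state 1, where at each step it stays with probability $1/2$ and otherwise moves to the absorbing state 2. If state 1 yields 100 samples, the first 99 are self-loops, so $\Delta\ge0.98$. For $\epsilon=1/2$, the conditional failure probability is 1, whereas the bound is $4e^{-100/32}<0.18$.

### 3.3 Guarantees Using Reweighted MDPs

We prove the following form of the inequality.

**Theorem 1 (Abstract $L_1$ inequality).** *For every MDP, abstraction, policy and pair $(\bar s,a)$, every integer $n\ge1$ and every $\epsilon>0$,*

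$$
\Pr\big(\text{at some time, } N\ge n \text{ and } \Delta\ge\epsilon\big)\le 2^{|\bar S|}e^{-n\epsilon^2/8}.
$$

Restricting the event to $N=n$ gives Theorem 2 of Starre et al. (2023).

The proof is in Appendix B. If the model is inaccurate, some set $B$ of abstract states was reached too often. An MDP that favors transitions into $B$ gives such a history at least $e^{n\epsilon^2/8}$ times its true probability. There are only $2^{|\bar S|}$ of these MDPs, and each has total probability one, so inaccurate histories must be rare in $M$.

A different weight and one more calculus estimate give the constants of the i.i.d. bound of Weissman et al. (2003).

**Theorem 2.** *The bound in Theorem 1 can be replaced by $(2^{|\bar S|}-2)\,e^{-n\epsilon^2/2}$.*

This refinement is proved in Appendix C and is not used for Theorem 1.

### 3.4 Why the Proof Is Simpler

The existing proof has four parts:

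1. Write the $L_1$ error as a maximum over sign vectors, and take a union bound.
2. For each sign vector, define centered variables at the random sampling times and prove that they are martingale differences. This is a separate lemma in Starre et al.
3. Bound the conditional moment generating function of a bounded centered variable.
4. Iterate that bound by successive conditioning, apply Markov's inequality, and choose the exponent.

Parts 3 and 4 are the content of the cited Azuma–Hoeffding inequality. One can shorten part 2 by appealing to the strong Markov property, but parts 3 and 4 remain. One also needs a convention for sampling times that never arrive.

Our sum over sets $B$ corresponds to part 1. Parts 2 to 4 are replaced by a comparison of two finite products, display (4), and the fact that disjoint events have total probability at most one. The proof takes no expectations and cites no concentration result. Runs with fewer than $n$ samples need no convention, because they never enter the sum.

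## 4 An Illustration: The Sample Threshold of R-MAX

R-MAX (Brafman and Tennenholtz, 2002) treats a state-action pair as known once it has $m$ samples. Under abstraction, we want the resulting estimate to be accurate for every state in the abstract state. Assume the transition condition of an approximate model similarity abstraction (Abel et al., 2016):

$$
\phi(s_1)=\phi(s_2)\ \Longrightarrow\ |T(\bar s'\mid s_1,a)-T(\bar s'\mid s_2,a)|\le\eta_T\quad\text{for all }\bar s',a.
$$

**Corollary 1.** *Let $|\bar S|\ge2$, $\epsilon>0$ and $0<\delta<1$, and let $m$ be an integer with*

$$
m\ge\frac{2}{\epsilon^2}\ln\frac{|\bar S|\,|A|\,(2^{|\bar S|}-2)}{\delta}.
$$

*With probability at least $1-\delta$, the following holds at all times. Every pair $(\bar s,a)$ with at least $m$ samples has $\Delta<\epsilon$, and*

$$
|\bar T_Y(\bar s'\mid\bar s,a)-T(\bar s'\mid s,a)|\le\eta_T+\epsilon/2
\quad\text{for all }\bar s'\in\bar S,\ s\in\phi^{-1}(\bar s).
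$$

The proof is in Appendix D. Starre et al. (2023, Appendix D.1) state a per-pair threshold with this leading factor $2/\epsilon^2$, although their derivation yields $8/\epsilon^2$. Theorem 2 shows that the threshold they state is valid.

## 5 Related Work

**RL With Abstraction.** The proof of Starre et al. (2023) follows an argument of Ortner et al. (2020) for changing MDPs, which in turn builds on Ortner et al. (2014). This is the simplest earlier route to the theorem that we know. Engelen et al. (2026) quote the theorem, with exponent $1/8$, to obtain safe policy improvement from abstracted data. Kandemir and Çelikok (2026, Lemma 4) state a concentration lemma in the same setting for a fixed count, on the event that the count is reached. We have not examined their proof.

**Likelihood Ratios.** Reweighting a distribution to estimate its tails goes back to Cramér (1938), and Chen (2013) develops it as a general method for proving inequalities. The closest precedent for our proof is the encoding proof of Chernoff's bound (Morin et al., 2017; Mulzer, 2018, Section 3.4), which compares the probabilities of an i.i.d. bit string under two biases. Running one policy in two environments is standard in regret lower bounds (Lai and Robbins, 1985). Summing over the first histories at which a threshold is crossed is the idea behind Ville's (1939) inequality. We take the passage from $L_1$ distance to subsets from Weissman et al. (2003).

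**Bounds for Dependent Samples.** Freedman (1973) compares the number of dependent events that occur with the sum of their conditional probabilities. Our estimate $(1+\lambda)^ce^{-\lambda\mu}$ is the expression familiar from such multiplicative Chernoff bounds; see also Kuszmaul and Qi (2021). Kuszmaul (2025) gives combinatorial proofs of adaptive tail bounds, up to constant factors in the exponent. Howard et al. (2020) treat time-uniform bounds through supermartingales. The time uniformity and sharper constants above can also be obtained with those tools, and we do not claim them as new concentration phenomena.

## 6 Discussion

The likelihood ratio in our proof is itself a martingale, so the argument belongs to the same family as Chernoff's method. The saving is that we never have to establish or use this property. Each normalizing constant depends only on the current state and action, so the reweighted process is another MDP. The only thing to check is that its transition probabilities sum to one.

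Uniformity in time is useful when the count is random, as it is for a dataset collected from a trajectory of fixed length. Theorem 1 directly covers an estimate built from all available samples once a threshold is met, with no union bound over the possible counts.

Our results concern the accuracy of the learned model. We have not revisited the value bounds or the exploration argument that Starre et al. use to derive a return guarantee for R-MAX.

## 7 Conclusion

The abstract $L_1$ inequality follows from comparing the probability of a history in the true MDP with its probability in a reweighted one. The resulting proof is elementary, applies to every policy, and holds simultaneously for all sample counts above the threshold.

## Appendix A: Two Elementary Facts

Integrating $1-u\le 1/(1+u)\le1$ over $[0,x]$ gives

$$
x-x^2/2\le\ln(1+x)\le x\qquad(x\ge0). \tag{2}
$$

For distributions $p,q$ on a finite set, the entries of $q-p$ sum to zero. The positive entries therefore make up half of the norm:

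$$
q(B)-p(B)=\tfrac12\|q-p\|_1\qquad\text{for }B=\{y:q(y)>p(y)\}. \tag{3}
$$

## Appendix B: Proof of the Main Result

**Theorem 1 (restated).** *The probability that $N\ge n$ and $\Delta\ge\epsilon$ at some time is at most $2^{|\bar S|}e^{-n\epsilon^2/8}$.*

*Proof.* Put $\lambda=\epsilon/2$. For each $B\subseteq\bar S$, form an MDP $M_B$ from $M$ by replacing the transitions under action $a$ from each state $s\in\phi^{-1}(\bar s)$ with

$$
T_B(s'\mid s,a)=T(s'\mid s,a)\,\frac{1+\lambda\,\mathbf 1\{\phi(s')\in B\}}{1+\lambda\,T(B\mid s,a)} .
$$

These sum to one over $s'$. Let $P_B(h)$ be the probability (1) of a history $h$ in $M_B$, under the same policy.

Call a history *bad* if it has $N\ge n$ and $\Delta\ge\epsilon$. Given a bad history $h$, take $B$ to be the set of abstract states at which $\bar T_Y$ exceeds $\bar T_{\omega_X}$. Let $c\le N$ be the number of samples that end in $B$, and let $\mu=\sum_{i=1}^NT(B\mid X_i,a)$. By (3), $c-\mu=N\Delta/2\ge N\lambda$. The products $P_B(h)$ and $P(h)$ differ only at the samples, so (2) gives

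$$
P_B(h)=P(h)\,\frac{(1+\lambda)^c}{\prod_{i=1}^N\big(1+\lambda T(B\mid X_i,a)\big)}
\ \ge\ P(h)\,e^{\lambda(c-\mu)-c\lambda^2/2}
\ \ge\ P(h)\,e^{N\lambda^2/2}. \tag{4}
$$

Hence every bad history satisfies $P(h)\le e^{-n\epsilon^2/8}\sum_{B\subseteq\bar S}P_B(h)$.

Let $H$ be the countable set of bad histories with no bad proper prefix. The event in the theorem is that the run begins with a member of $H$. No run begins with two different members, so $\sum_{h\in H}P_B(h)\le1$ for every $B$, and the event has probability

$$
\sum_{h\in H}P(h)\ \le\ e^{-n\epsilon^2/8}\sum_{B\subseteq\bar S}\ \sum_{h\in H}P_B(h)\ \le\ 2^{|\bar S|}e^{-n\epsilon^2/8}. \qquad\blacksquare
$$

## Appendix C: Sharper Constants

*Proof of Theorem 2.* We use the Bernoulli case of Hoeffding's lemma and include its usual proof. For $p\in[0,1]$, let $f(\theta)=\ln(1-p+pe^\theta)$. Then $f(0)=0$, $f'(0)=p$ and $f''=f'(1-f')\le1/4$. Taylor's theorem gives $f(\theta)\le p\theta+\theta^2/8$.

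Define $M_B$ as in Appendix B, now with $\lambda=e^{2\epsilon}-1$. Then

$$
\ln(1+\lambda)=2\epsilon,\qquad \ln(1+\lambda p)=f(2\epsilon)\le2\epsilon p+\epsilon^2/2 .
$$

For a bad history, choose $B$, $c$ and $\mu$ as before, so that $c-\mu\ge N\epsilon/2$. The equality in (4) gives

$$
P_B(h)\ \ge\ P(h)\,e^{2\epsilon(c-\mu)-N\epsilon^2/2}\ \ge\ P(h)\,e^{n\epsilon^2/2}.
$$

Since $c>\mu$, the set $B$ is neither empty nor all of $\bar S$. Summing over $H$ and over the remaining $2^{|\bar S|}-2$ sets, as in Appendix B, proves the bound. $\blacksquare$

## Appendix D: The Sample Threshold

*Proof of Corollary 1.* Apply Theorem 2 with $n=m$. Each pair has probability at most $\delta/(|\bar S||A|)$ of ever having both $N\ge m$ and $\Delta\ge\epsilon$. So, with probability at least $1-\delta$, this happens for no pair.

On that event, consider any time and any pair $(\bar s,a)$ with $N\ge m$. By (3), applied in both orders, each coordinate of $\bar T_Y-\bar T_{\omega_X}$ has absolute value at most $\Delta/2<\epsilon/2$. For $s\in\phi^{-1}(\bar s)$, every $T(\bar s'\mid X_i,a)$ is within $\eta_T$ of $T(\bar s'\mid s,a)$, and hence so is their average $\bar T_{\omega_X}(\bar s')$. The triangle inequality completes the proof. $\blacksquare$
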